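\documentclass[12pt,draftcls,onecolumn]{IEEEtran}
\usepackage{amsmath,amssymb,cite}

\newtheorem{lem}{Lemma}
\newtheorem{thm}{Theorem}
\newtheorem{rem}{Remark}
\newtheorem{Def}{Definition}
\newtheorem{Assumption}{Assumption}

\begin{document}

\title{A One-Window Proof of Consensus for High-Order Integral Agents under Switching Directed Topology}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
Cheng, Hou and Tan proved that their state-feedback protocol brings high-order integral agents to a consensus if its gain polynomial is Hurwitz and the topology is uniformly jointly quasi-strongly connected. The topology switches among finitely many weighted digraphs with a positive dwell time. Their proof imports a consensus theorem for first-order agents, which contains the main difficulty. This paper gives a short proof of the whole result, the first-order theorem included. It considers the product of the distances from the reduced states to the two ends of an interval containing them. Over a single time window, the estimate for this product telescopes along a path from a center of the graph, and the center then cancels. No induction over windows, theory of stochastic matrix products or limiting system is needed. The same argument proves the output-feedback theorem, for a stable observer, and the discrete-time theorem, for a stable observer and a Schur gain polynomial.
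\end{abstract}

\begin{IEEEkeywords}
Multi-agent systems, consensus, high-order integral agent, switching directed topology, product potential.
\end{IEEEkeywords}

\section{Introduction}

A basic question about multi-agent systems is how little communication suffices for agreement. For first-order agents with bounded weights, the classical answer is that the links which persist for a fixed time within each window of fixed length should contain a directed spanning tree \cite{Moreau04,Ren05}. Cheng, Hou and Tan \cite{Cheng13} carried this answer over to chains of integrators. Under their protocol, one linear combination of each agent's state obeys the first-order consensus equation, and the full state is a stable filter of that combination. Both facts are elementary. The difficulty is the convergence of the first-order network, for which \cite{Cheng13} cites \cite{Shi12}.

The first-order theorem is delicate for two reasons. The spread of the states can contract arbitrarily little during one window, and the root of the spanning tree can change between windows. In the literature, these obstacles have been handled in several ways. In \cite{Moreau04}, the root is fixed, and an estimate is passed from node to node over $N-1$ windows, where $N$ is the number of agents. Explicit rates for a fixed spanning graph are obtained by a similar induction in \cite{Ancona25}. In \cite{Shi12}, the pigeonhole principle first selects a node that is a root in many windows, and the induction is run from that node. In \cite{Ren05}, the conclusion is drawn from Wolfowitz's theorem on matrix products \cite{Wolfowitz63}. In \cite{Bentaibi24}, it is drawn from weak limits of the weights. The shortest earlier route known to us is that of \cite{Charron14}. Growing sets of nodes are tracked to show that, in a product of $N-1$ rooted graphs with self-loops, any two nodes have a common in-neighbor. A contraction estimate for stochastic matrices is then applied and iterated. Each of these proofs either follows information through many windows or passes to a limiting system. One may ask whether a single window is enough.

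This paper shows that it is. Rescale the first-order states to numbers $p_i\in(0,1)$, and let $V=\prod_i p_i(1-p_i)$. The standard estimate for one edge, multiplied along a path, gives
\[
\Big(1-\max_{i,j}\big(p_i(t)-p_j(t)\big)\Big)V(t+h)\ \ge\ \delta^{2N}V(t),
\]
where the window length $h$ and the constant $\delta>0$ depend only on the network. The root does not appear. Since $V$ is bounded, the states cannot keep filling almost all of $(0,1)$, and consensus follows. This inequality replaces the selection of a root, the induction over windows and the matrix contraction estimate.

The theorems, the protocols and the reduction to first order are due to \cite{Cheng13}. The edge estimate of Lemma~\ref{lem:edge} is standard; see \cite[Proposition 9]{Ancona25}, and see \cite[Lemma 3]{Shi12} for the padding of a window by the dwell time. The symmetric use of upper and lower bounds also occurs in those papers. The function $-\log V$ is the usual logarithmic barrier of a cube, and taking logarithms of positive solutions is familiar from Moser's work on Harnack inequalities \cite{Moser61}. Geometric means appear in \cite{Mangesius15} for a different purpose, the design of nonlinear protocols. The contribution here is the telescoping argument of Lemma~\ref{lem:key}, which we have not found in the literature. It simplifies the proof but does not improve the known convergence rates.

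Section~\ref{sec:prelim} states the problem and proves the first-order result. Section~\ref{sec:cont} proves the main theorem and its output-feedback version. Section~\ref{sec:disc} treats discrete time, Section~\ref{sec:ex} gives an example, and Section~\ref{sec:concl} concludes. No result on consensus is assumed anywhere.

Throughout, $1_n$ is the all-ones vector of $\mathbb{R}^n$ and $\|\cdot\|_\infty$ is the maximum norm. A polynomial or matrix is called Hurwitz if its roots or eigenvalues have negative real parts, and Schur if they have modulus less than one.

\section{Problem Formulation and Preliminaries}\label{sec:prelim}

The agents are the nodes $1,\dots,N$ of a digraph without self-edges. An edge $e_{ij}$ goes from $j$ to $i$ and means that $i$ receives information from $j$. A path consists of distinct nodes. A \emph{center} is a node from which every node can be reached by a directed path, and a digraph with a center is \emph{quasi-strongly connected}.

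The topology at time $t\ge0$ is $\mathcal{G}_{\sigma(t)}$, where the piecewise constant signal $\sigma$ selects from a finite family of digraphs with positive edge weights. Let $\alpha_{ij}(t)$ be the weight of $e_{ij}$ at time $t$, or zero if that edge is absent. As the family is finite, there are constants $\alpha,\kappa>0$ such that all nonzero weights are at least $\alpha$ and $\sum_j\alpha_{ij}(t)\le\kappa$ for all $i$ and $t$. The following assumption is in force whenever time is continuous.

\begin{Assumption}\label{ass:dwell}
Consecutive switching times of $\sigma$ are at least $\tau_D>0$ apart.
\end{Assumption}

Write $\mathcal{G}_{[t_1,t_2)}$ for the digraph of all edges present at some time in $[t_1,t_2)$.

\begin{Def}\label{def:conn}
The topology is \emph{uniformly jointly quasi-strongly connected} if, for some $T>0$, the digraph $\mathcal{G}_{[t,t+T)}$ has a center for every $t>0$.
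\end{Def}

Agent $i$ has state $x_i=(x_{i,1},\dots,x_{i,m})^T$ and is a chain of $m\ge2$ integrators:
\begin{equation}\label{eq:agent}
\dot x_i=Ax_i+Bu_i,\qquad Ax_i=(x_{i,2},\dots,x_{i,m},0)^T,\quad B=(0,\dots,0,1)^T.
\end{equation}

\begin{Def}
A protocol \emph{solves the consensus problem} if, for every initial condition, all the states $x_i(t)$ converge to one vector $x^*\in\mathbb{R}^m$.
\end{Def}

The rest of this section concerns the case $m=1$, that is, the first-order network
\begin{equation}\label{eq:first}
\dot r_i=\sum_j\alpha_{ij}(t)(r_j-r_i),\qquad i=1,\dots,N.
\end{equation}
With $T$ as in Definition~\ref{def:conn}, put
\[
h=T+2\tau_D,\qquad \delta=e^{-\kappa h}\min\{1,\alpha\tau_D\},\qquad \mathcal{H}_t=\mathcal{G}_{[t+\tau_D,\,t+\tau_D+T)}.
\]

\begin{lem}\label{lem:edge}
If a solution $p$ of (\ref{eq:first}) has positive components at time $t$, then they remain positive, and
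\begin{equation}\label{eq:edge}
p_i(t+h)\ge\delta\,p_j(t)\qquad\text{whenever $j=i$ or $e_{ij}$ is an edge of $\mathcal{H}_t$.}
\end{equation}
\end{lem}
\begin{IEEEproof}
The function $w(s)=e^{\kappa(s-t)}p(s)$ satisfies
\[
\dot w_i=\Big(\kappa-\sum_j\alpha_{ij}\Big)w_i+\sum_j\alpha_{ij}w_j,
\]
and all coefficients are nonnegative. The components of $w$ are thus nondecreasing as long as they are all positive, so none can reach zero. In particular $w_i(t+h)\ge p_i(t)$. By Assumption~\ref{ass:dwell}, an edge $e_{ij}$ of $\mathcal{H}_t$ is present for a time at least $\tau_D$ within $[t,t+h]$. During that time $\dot w_i\ge\alpha w_j\ge\alpha p_j(t)$, so $w_i(t+h)\ge\alpha\tau_Dp_j(t)$. Multiply both bounds by $e^{-\kappa h}$.
\end{IEEEproof}

The next lemma is the heart of the paper.

\begin{lem}\label{lem:key}
Let the topology be uniformly jointly quasi-strongly connected, and let $r$ solve (\ref{eq:first}) from some initial time on. Then the intervals $J(t)=[\min_ir_i(t),\max_ir_i(t)]$ are nested and shrink to a point $r^*$. In particular, $r(t)\to r^*1_N$.
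\end{lem}
\begin{IEEEproof}
Take any time $s$ and any open interval $(\theta,\theta+\Delta)$ containing $J(s)$. Both
\[
p_i=(r_i-\theta)/\Delta\qquad\text{and}\qquad q_i=1-p_i
\]
solve (\ref{eq:first}), so they stay positive by Lemma~\ref{lem:edge}. Hence the intervals $J(t)$ are nested, and their lengths $D(t)$ decrease to a limit $d$. It remains to show that $d=0$. Define
\[
V(t)=\prod_{i=1}^Np_i(t)q_i(t)\in(0,1),\qquad t\ge s.
\]

Fix $t\ge s$, a center $c$ of $\mathcal{H}_t$, and nodes $k$ and $l$ at which $r(t)$ is smallest and largest. Take a path $c=i_0,i_1,\dots,i_n=k$ in $\mathcal{H}_t$, with $n=0$ if $k=c$. Bound each factor $p_{i_\nu}(t+h)$, $\nu\ge1$, of $V(t+h)$ by (\ref{eq:edge}) with $j=i_{\nu-1}$, and bound every other factor by (\ref{eq:edge}) with $j=i$. The result telescopes:
\[
V(t+h)\ \ge\ \delta^{2N}V(t)\prod_{\nu=1}^n\frac{p_{i_{\nu-1}}(t)}{p_{i_\nu}(t)}\ =\ \delta^{2N}V(t)\,\frac{p_c(t)}{p_k(t)}.
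\]
In the same way, a path from $c$ to $l$ gives $V(t+h)\ge\delta^{2N}V(t)\,q_c(t)/q_l(t)$. Clear the denominators and add. Since $p_c+q_c=1$ and $p_k+q_l=1-D/\Delta$ at time $t$,
\begin{equation}\label{eq:key}
\Big(1-\frac{D(t)}{\Delta}\Big)V(t+h)\ \ge\ \delta^{2N}V(t).
\end{equation}

The left side is at most $(1-d/\Delta)\sup V$. Taking the supremum over $t\ge s$ on the right gives $1-d/\Delta\ge\delta^{2N}$, that is, $d\le(1-\delta^{2N})\Delta$. By taking $s$ large, $\Delta$ can be chosen arbitrarily close to $d$. Therefore $d=0$.
\end{IEEEproof}

\section{Consensus Protocols and Their Analysis}\label{sec:cont}

\subsection{State-Feedback Protocol}

The protocol of \cite{Cheng13} is
\begin{equation}\label{eq:protocol}
u_i=K_1x_i-\sum_j\alpha_{ij}(t)K_2(x_i-x_j),
\end{equation}
where $K_1=(0,-a_1,\dots,-a_{m-1})$ and $K_2=(a_1,\dots,a_{m-1},1)$. Its gain polynomial is
\[
P(\lambda)=\lambda^{m-1}+a_{m-1}\lambda^{m-2}+\dots+a_2\lambda+a_1.
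\]
The gains satisfy $K_2B=1$ and $K_2A=-K_1$. Consequently,
\begin{equation}\label{eq:reduce}
\frac{d}{dt}K_2x_i=u_i-K_1x_i=\sum_j\alpha_{ij}(t)(K_2x_j-K_2x_i),
\end{equation}
so the numbers $K_2x_i$ solve (\ref{eq:first}). The full state is recovered from them by a routine fact about stable filters.

\begin{lem}\label{lem:filter}
Let $P$ be Hurwitz, and let $x_i$ solve (\ref{eq:agent}) for some input. If $K_2x_i(t)\to r^*$, then $x_i(t)\to(r^*/a_1,0,\dots,0)^T$.
\end{lem}
\begin{IEEEproof}
The short calculation is in the Appendix.
\end{IEEEproof}

The main theorem, Theorem 1 of \cite{Cheng13}, now follows. The necessity of the gain condition, which is noted in the proof there, is included.

\begin{thm}\label{thm:main}
Let Assumption~\ref{ass:dwell} hold, and let the topology be uniformly jointly quasi-strongly connected. Then (\ref{eq:protocol}) solves the consensus problem for (\ref{eq:agent}) if and only if $P$ is Hurwitz.
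\end{thm}
\begin{IEEEproof}
By (\ref{eq:reduce}) and Lemma~\ref{lem:key}, all $K_2x_i(t)$ converge to one number $r^*$. If $P$ is Hurwitz, Lemma~\ref{lem:filter} gives $x_i(t)\to(r^*/a_1,0,\dots,0)^T$ for every $i$.

Conversely, let $P$ have a root $\lambda$ with $\operatorname{Re}\lambda\ge0$. If all agents start in the same state, the coupling vanishes and the closed loop reduces to $P(d/dt)\,\dot x_{i,1}=0$. This equation has the nonconvergent solution $x_{i,1}=\operatorname{Re}e^{\lambda t}$ if $\lambda\ne0$, and $x_{i,1}=t$ if $\lambda=0$.
\end{IEEEproof}

\begin{rem}
The dwell time and the finiteness of the family of graphs serve only to prove (\ref{eq:edge}). Suppose instead that the weights are nonnegative, measurable and bounded, and that for some $h,\mu>0$ the edges with $\int_t^{t+h}\alpha_{ij}\ge\mu$ form a quasi-strongly connected digraph $\mathcal{H}_t$ for every $t\ge0$. Then the proofs above hold with $\mu$ in place of $\alpha\tau_D$. This covers the integral condition of \cite{Moreau04}, with a center that may vary.
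\end{rem}

\begin{rem}
Inequality (\ref{eq:key}) also gives exponential convergence in (\ref{eq:first}). Let $D(s)>0$ and $\eta=\delta^{4N}/16$. Choose the open interval concentric with $J(s)$ and with $D(s)=(1-2\eta)\Delta$. Each $p_iq_i$ is at least $\eta/4$ at time $s$ and never exceeds $1/4$, so $V(s)\ge\eta^NV(s+2Nh)$. Multiplying (\ref{eq:key}) over $2N$ consecutive windows gives $1-D(s+2Nh)/\Delta\ge\delta^{2N}\sqrt\eta=4\eta$. Hence
\[
D(s+2Nh)\le\frac{1-4\eta}{1-2\eta}D(s)\le\Big(1-\frac{\delta^{4N}}{8}\Big)D(s).
\]
The method of \cite{Charron14} yields a better constant.
\end{rem}

\subsection{Output-Feedback Protocol}

When only $y_i=Cx_i$ is measured, the protocol of \cite{Cheng13} uses an estimate $\hat x_i$:
\begin{equation}\label{eq:output}
\begin{aligned}
u_i&=K_1\hat x_i-\sum_j\alpha_{ij}(t)K_2(\hat x_i-\hat x_j),\\
\dot{\hat x}_i&=(A+K_3C)\hat x_i+Bu_i-K_3y_i.
\end{aligned}
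\end{equation}

\begin{thm}\label{thm:output}
Let Assumption~\ref{ass:dwell} hold, let the topology be uniformly jointly quasi-strongly connected, and let $P$ and $A+K_3C$ be Hurwitz. Then (\ref{eq:output}) solves the consensus problem for (\ref{eq:agent}).
\end{thm}
\begin{IEEEproof}
The errors $\varepsilon_i=\hat x_i-x_i$ satisfy $\dot\varepsilon_i=(A+K_3C)\varepsilon_i$ and decay exponentially. As in (\ref{eq:reduce}), the numbers $r_i=K_2\hat x_i$ satisfy (\ref{eq:first}) with the integrable term $\omega_i=K_2K_3C\varepsilon_i$ added. If $\Phi$ is the transition matrix of (\ref{eq:first}), then
\begin{equation}\label{eq:voc}
r(t)=\Phi(t,0)r(0)+\int_0^t\Phi(t,s)\omega(s)\,ds.
\end{equation}
By Lemma~\ref{lem:key}, for each $s$ and $v$, the vector $\Phi(t,s)v$ has norm at most $\|v\|_\infty$ for $t\ge s$ and converges to a multiple of $1_N$. Dominated convergence gives $r(t)\to r^*1_N$ for some $r^*$. Thus $K_2x_i=r_i-K_2\varepsilon_i\to r^*$, and Lemma~\ref{lem:filter} applies.
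\end{IEEEproof}

\section{Extension to Discrete-Time Agents}\label{sec:disc}

Now let $t=0,1,\dots$, and let the agents be
\begin{equation}\label{eq:dagent}
x_i[t+1]=Ax_i[t]+Bu_i[t],\qquad y_i[t]=Cx_i[t].
\end{equation}
The topology is again drawn from a finite family. The protocol of \cite{Cheng13} is
\begin{equation}\label{eq:dprotocol}
\begin{aligned}
u_i[t]&=K_4\hat x_i[t]-\frac{\sum_j\alpha_{ij}[t]K_5(\hat x_i[t]-\hat x_j[t])}{1+\sum_j\alpha_{ij}[t]},\\
\hat x_i[t+1]&=(A+K_6C)\hat x_i[t]+Bu_i[t]-K_6y_i[t],
\end{aligned}
\end{equation}
where $K_5=(b_1,\dots,b_{m-1},1)$ and $K_4=K_5-K_5A$. Its gain polynomial is $Q(\lambda)=\lambda^{m-1}+b_{m-1}\lambda^{m-2}+\dots+b_1$.

\begin{thm}\label{thm:disc}
Suppose that, for some integer $M\ge0$, the union $\mathcal{H}_t$ of the graphs at steps $t,\dots,t+M$ has a center for every $t\ge1$. Let $Q$ and $A+K_6C$ be Schur. Then (\ref{eq:dprotocol}) solves the consensus problem for (\ref{eq:dagent}).
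\end{thm}
\begin{IEEEproof}
The errors $\varepsilon_i=\hat x_i-x_i$ satisfy $\varepsilon_i[t+1]=(A+K_6C)\varepsilon_i[t]$ and decay geometrically. The numbers $r_i=K_5\hat x_i$ satisfy
\begin{equation}\label{eq:dfirst}
r_i[t+1]=\frac{r_i[t]+\sum_j\alpha_{ij}[t]r_j[t]}{1+\sum_j\alpha_{ij}[t]}+\omega_i[t],\qquad\omega_i=K_5K_6C\varepsilon_i.
\end{equation}

First let $\omega=0$, and put $\beta=\min\{1,\alpha\}/(1+\kappa)$. A positive solution obeys $p_i[t+1]\ge\beta p_j[t]$ if $j=i$ or $e_{ij}$ is present at step $t$. By staying at $j$ until the edge appears, crossing it, and then staying at $i$, one obtains (\ref{eq:edge}) with $h=M+1$ and $\delta=\beta^h$. The proof of Lemma~\ref{lem:key} therefore applies with integer times. The actual $\omega$ is absolutely summable, so the argument after (\ref{eq:voc}), with a sum in place of the integral, gives $r[t]\to r^*1_N$. Hence $K_5x_i[t]\to r^*$.

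Finally, $\xi=(x_{i,1},\dots,x_{i,m-1})^T$ satisfies $\xi[t+1]=G\xi[t]+gK_5x_i[t]$, where $G$ is the companion matrix of $Q$ and $g=(0,\dots,0,1)^T$. The vector $\xi^*=(r^*/Q(1))1_{m-1}$ satisfies $\xi^*=G\xi^*+gr^*$. Since $\sum_n\|G^n\|_\infty<\infty$, dominated convergence gives
\[
\xi[t]-\xi^*=G^t(\xi[0]-\xi^*)+\sum_{n=0}^{t-1}G^ng\,\big(K_5x_i[t-1-n]-r^*\big)\to0.
\]
As $x_{i,m}[t]=x_{i,m-1}[t+1]$, every $x_i[t]$ converges to $(r^*/Q(1))1_m$.
\end{IEEEproof}

\section{An Illustrative Example}\label{sec:ex}

Consider (\ref{eq:dfirst}) with $\omega=0$ on the path $1\to2\to3$ with unit weights, so that one step is a full window. The state $(1,0,0)^T$ moves to $(1,1/2,0)^T$. The spread is still $1$, which is why a proof based on the spread must wait for further windows. For the interval $(-\epsilon,1+\epsilon)$, however, the same step multiplies $V$ by
\[
\frac{(1/2+\epsilon)^2}{\epsilon(1+\epsilon)},
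\]
which tends to infinity as $\epsilon\to0$. The product thus detects at once that one agent has left an end of the interval. Lemma~\ref{lem:key} shows that if the limiting spread were positive, a late and tight enough interval would force growth by a fixed factor in every window, which a bounded function cannot sustain.

\section{Conclusion}\label{sec:concl}

The three consensus theorems of \cite{Cheng13} have been proved under their original hypotheses and without any imported consensus result. Connectivity enters only through two paths from a center in one window. The product $V$ makes the estimates along these paths telescope, and the identity $p_c+q_c=1$ removes the center. It would be interesting to know whether a weighted product gives sharper convergence rates as well.

\section*{Appendix: Proof of Lemma \ref{lem:filter}}

Put $f=K_2x_i$ and $\xi=(x_{i,1},\dots,x_{i,m-1})^T$. Since $x_{i,m}=f-\sum_{k=1}^{m-1}a_k\xi_k$, equation (\ref{eq:agent}) gives $\dot\xi=F\xi+gf$, where $F$ is the companion matrix of $P$ and $g=(0,\dots,0,1)^T$. Here $a_1=P(0)\ne0$, and $\xi^*=(r^*/a_1,0,\dots,0)^T$ satisfies $F\xi^*+gr^*=0$. Therefore
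\[
\xi(t)-\xi^*=e^{Ft}(\xi(0)-\xi^*)+\int_0^te^{Fs}g\,\big(f(t-s)-r^*\big)\,ds.
\]
The matrix $e^{Fs}$ decays exponentially, and $f-r^*$ is bounded and tends to zero. By dominated convergence $\xi(t)\to\xi^*$, and then $x_{i,m}(t)\to r^*-a_1(r^*/a_1)=0$. \hfill$\blacksquare$

\end{document}
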